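\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CPS}{C_{\mathrm{PS}}}

\begin{document}
\title{The Capacity of Exact Private Search\\ Converges Almost Exponentially Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In exact private search, $N\ge2$ non-colluding servers store the same i.i.d.\ records, uniform on an alphabet of size $K$, and a user locates all occurrences of a secret value. Chen, Wang and Jafar proved that the capacity tends to $1-1/N$ as $K$ grows. For fixed $N$, their converse leaves a gap of order $1/(K\ln K)$. We prove that, for all sufficiently large $K$, the capacity exceeds $1-1/N$ by at most $\exp(-K/(1000\ln K))$. It exceeds $1-1/N$ by at least $N^{-K}/2$, so for fixed $N$ the exponent is optimal up to a factor $O(\ln K)$. The upper bound also holds for approximate search over $M$ values, with $K$ replaced by $K/\min\{M,K-M\}$, provided this ratio is large enough. The proof rests on a new four-variable information inequality. For two servers, we also show that the restricted search problem left open by Chen, Wang and Jafar has capacity bounded away from $1/2$ as $K$ grows.
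\end{abstract}

\section{Introduction}
A user who searches a remote dataset may want to learn where a value occurs without disclosing the value. Chen, Wang and Jafar \cite{CWJ} formalized this task as \emph{private search}. Each of $N$ non-colluding servers holds the same $L$ records, drawn independently and uniformly from an alphabet of size $K$. The user picks a secret set of $M$ values and must learn which records lie in it. The search is \emph{exact} if $M=1$ and \emph{approximate} otherwise. The capacity $\CPS(K,M,N)$ is the best ratio of desired information to download as $L\to\infty$. The main theorem of \cite{CWJ} states that $\CPS(K,M,N)\to1-1/N$ as $K\to\infty$. We ask how far the capacity is from this limit.

Private search is an instance of private information retrieval (PIR) \cite{Chor} in which the messages, namely the possible search results, are dependent. With $\mu$ independent messages the capacity is $(1-1/N)/(1-N^{-\mu})$ \cite{SJ}. With linearly dependent messages, $\mu$ is replaced by the rank \cite{SJPC}. In both cases the convergence is exponential. For arbitrary messages $W_1,\dots,W_\mu$, listed in any order, \cite[Theorem 1]{CWJ} bounds the download $D$ by
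\begin{equation}\label{eq:chain}
D\ge\sum_{i=1}^{\mu}\frac{H(W_i\mid W_1,\dots,W_{i-1})}{N^{i-1}}-o(L).
\end{equation}
We call this the \emph{chain bound}. The journal version \cite{CWJ2} uses it to obtain the same limit for further types of search. Obead et al.\ \cite{Obead} apply it to nonlinear private computation and ask for a scheme that meets it, and D{\ae}hli et al.\ \cite{Daehli} study the choice of order for quadratic monomials. To our knowledge it is the best published converse for private search. For exact search with fixed $N$, it leaves open whether a scheme can use the dependence between messages to gain a term of order $1/(K\ln K)$ in rate.

We show that no such gain exists, at this or any other polynomial order. Our main result (Theorem \ref{thm:main}) gives, for all $N\ge2$ and all $K$ above an absolute constant,
\[
\tfrac12N^{-K}\le \CPS(K,1,N)-\Big(1-\frac1N\Big)\le\exp\Big(-\frac{K}{1000\ln K}\Big).
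\]
The upper bound is the new part. It extends to approximate search when $K/\min\{M,K-M\}$ is large. It follows from a converse for sparse dependent messages (Theorem \ref{thm:dpir}), which in turn follows from an information inequality (Theorem \ref{thm:ineq}). No ordering in \eqref{eq:chain} gives more than polynomial convergence for fixed $N$ (Proposition \ref{prop:chain}), so the chain bound is not tight for exact search over large alphabets. We end with two results on two-server search over half of the alphabet. There the convergence is at best polynomial (Proposition \ref{prop:dense}), and if only cyclic intervals may be searched, the capacity does not tend to $1/2$ (Proposition \ref{prop:arcs}). The second result answers, for $N=2$, the question in \cite[Section III-E]{CWJ} of whether the limit is $1-1/N$ for these patterns.

{\it Notation:} $[n]=\{1,\dots,n\}$, $W_S=(W_i)_{i\in S}$ and $\zeta^S=\prod_{l\in S}\zeta_l$. The number of subsets of $[\ell]$ of size at most $j$ is $\binom{\ell}{\le j}$. Information and download are measured in nats. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the Schatten norm, $*$ the adjoint and $\preceq$ the semidefinite order. Throughout, $\kappa_0$ is a sufficiently large absolute constant.

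\section{Problem Statement}
We use the model of \cite{CWJ}, with $N\ge2$.

\subsection{Dependent Private Information Retrieval (DPIR)}
The messages $(W_1,\dots,W_\mu)$ consist of $L$ i.i.d.\ copies of a tuple $(w_1,\dots,w_\mu)$ of finite-valued random variables. We consider only \emph{balanced} problems, in which all $w_i$ have the same entropy $H(w)$. To retrieve $W_\theta$, the user generates queries $Q^{[\theta]}_{[N]}$ independently of the stored data. Server $n$ returns an answer $A_n^{[\theta]}$, which is a function of $Q_n^{[\theta]}$ and the data. We require
\begin{align}
&\text{[Correctness]}&&H\big(W_\theta\mid A^{[\theta]}_{[N]},Q^{[\theta]}_{[N]}\big)=o(L),\label{eq:correct}\\
&\text{[Privacy]}&&\text{the law of }\big(Q_n^{[\theta]},A_n^{[\theta]},W_{[\mu]}\big)\text{ does not depend on }\theta,\text{ for each }n.\label{eq:private}
\end{align}
Condition \eqref{eq:correct} is what Fano's inequality gives when the error probability vanishes. Each server encodes its own answer, so the expected download satisfies $D\ge\sum_nH(A_n^{[\theta]}\mid Q_n^{[\theta]})$. The capacity $C_{\mathrm{DPIR}}$ is the supremum of the rates $LH(w)/D$ achievable as $L\to\infty$.

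\subsection{Private Search}
The records $\Delta_1,\dots,\Delta_L$ are i.i.d.\ and uniform on $[K]$, and $1\le M<K$. Each $M$-element set $S\subset[K]$ defines a message whose $l$th bit indicates whether $\Delta_l\in S$. The capacity of this DPIR problem is $\CPS(K,M,N)$. Complementing $S$ flips all bits of its message, so $\CPS(K,M,N)=\CPS(K,K-M,N)$.

\section{Results}
This section states the results, and Section \ref{sec:proofs} proves them.

\subsection{A Four-Variable Inequality}
Call a pair $(x,y)$ of finite-valued random variables \emph{$\kappa$-sparse} if $x\in\{0,1\}$,
\[
P(x=1)=1/\kappa,\qquad\text{and}\qquad P(x=1\mid y)\le2/\kappa\ \text{ almost surely}.
\]

\begin{theorem}\label{thm:ineq}
Let $\kappa\ge\kappa_0$ and $\vartheta=1/(80\ln\kappa)$. Let $(X,Y)$ consist of $L$ i.i.d.\ copies of a $\kappa$-sparse pair. Then all finite-valued $A,B$ jointly distributed with $(X,Y)$ satisfy
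\begin{equation}\label{eq:ineq}
\frac{1+\vartheta}{2}\big[I(A;Y)+I(B;Y)\big]\le I(A,B;Y\mid X)+I(A;X)+I(B;X)+I(A;B)+Le^{-\kappa/200}.
\end{equation}
\end{theorem}

For comparison, the Shannon inequalities give
\[
I(A;Y)+I(B;Y)\le I(A,B;Y\mid X)+I(A;B)+I(X;Y).
\]
For two exact-search messages, $I(X;Y)$ is of order $L/K^2$, and this is the source of the gap in the chain bound. Theorem \ref{thm:ineq} has a smaller coefficient on the left, but its additive loss is exponentially small.

\subsection{A Converse for DPIR with Sparse Messages}
\begin{theorem}\label{thm:dpir}
Let $\kappa\ge\kappa_0$. Suppose that a balanced DPIR problem contains messages $W_1,\dots,W_k$ such that $(w_{s+1},w_{[s]})$ is $\kappa$-sparse for $0\le s<k$. Then
\[
\frac1{C_{\mathrm{DPIR}}}\ge\frac{N}{N-1}\left(1-\max\left\{\exp\Big(-\frac{k-1}{480\ln\kappa}\Big),\ \kappa e^{-\kappa/200}\right\}\right).
\]
\end{theorem}

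\subsection{Speed of Convergence for Private Search}
\begin{theorem}\label{thm:main}
Let $N\ge2$, $1\le M<K$ and $\kappa=K/\min\{M,K-M\}$. If $\kappa\ge\kappa_0$, then
\begin{equation}\label{eq:main}
\tfrac12N^{-K}\le \CPS(K,M,N)-\Big(1-\frac1N\Big)\le\exp\Big(-\frac{\kappa}{1000\ln\kappa}\Big).
\end{equation}
In particular, for fixed $N$ and $M=K^{o(1)}$,
\[
\CPS(K,M,N)=1-\frac1N+\exp\big(-K^{1-o(1)}\big).
\]
\end{theorem}

The lower bound is a direct application of the scheme of \cite{SJPC}. We have not optimized the constants or computed $\kappa_0$, so the theorem gives no numerical improvement for small alphabets.

\subsection{Comparison with the Chain Bound}
\begin{proposition}\label{prop:chain}
Let $\overline C(K,M,N)$ be the upper bound on $\CPS(K,M,N)$ given by \eqref{eq:chain} with the best ordering. Then
\[
\overline C(K,M,N)\ge1-\frac1N+\frac12K^{-4-\log_2N},\qquad
\overline C(K,1,N)\ge1-\frac1N+\frac1{4NK\ln(eK)}.
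\]
\end{proposition}

Thus, for fixed $N$ and large $K$, Theorem \ref{thm:main} is strictly stronger than the chain bound whenever $\min\{M,K-M\}\le K/\ln^2K$.

\subsection{Dense and Restricted Search Patterns}
Superpolynomial convergence needs some restriction on $M$.

\begin{proposition}\label{prop:dense}
For even $K$, $\CPS(K,K/2,2)\ge\frac12+\frac1{4K}$.
\end{proposition}

Now allow only the $K$ cyclic intervals of length $\lfloor K/2\rfloor$ as search sets, and write $C_{\mathrm{cyc}}(K,N)$ for the capacity. By \cite[Proposition 1]{CWJ}, the chain bound cannot be asymptotically tight for this problem if its capacity tends to $1-1/N$. Whether it does tend to $1-1/N$ was left open.

\begin{proposition}\label{prop:arcs}
$\liminf_{K\to\infty}C_{\mathrm{cyc}}(K,2)>1/2$.
\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:ineq}}
If $A$ carries information about $Y$, then $A$ lies in a small set determined by $Y$, and likewise for $B$. We show that two such sets cannot be strongly linked through $X$. The link is described by an operator-valued polynomial. We bound this polynomial on a complex disc, prove the desired estimate when the correlation between $X$ and $Y$ is scaled down, and then interpolate.

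Spectral methods were used by Matveev and Romashchenko \cite{MR} to prove a different four-variable inequality, Ingleton's, up to a small error for special pairs. Step 2 adapts the iterated noncommutative Khintchine method \cite{HP,BLNV}, with a trace argument from \cite{MJCFT}. Step 3 is motivated by the row and column decompositions of \cite{LPP,HP}. Constants implicit in $O(\cdot)$ in this proof are absolute.

\medskip\noindent\emph{Step 1: The operator polynomial.}
In Steps 1--5, $X=(X_1,\dots,X_\ell)$ has i.i.d.\ Bernoulli$(1/\kappa)$ coordinates. Put
\[
\eta_l=\frac{\kappa X_l-1}{\kappa-1},\qquad\rho^2=\frac1{\kappa-1},\qquad p=2\lfloor\kappa/120\rfloor,\qquad\alpha=p^{-3}.
\]
Then $\E\eta_l=0$, $\E\eta_l^2=\rho^2$, $|\eta_l|\le1$ and $8p\rho^2\le e^{-2}$. Fix a real number
\begin{equation}\label{eq:m}
m\ge\max\{p^2,\ \ell e^{-p/2}\}.
\end{equation}
Since $\kappa$ is large, $2\kappa e^{-p}\ell\le m/p^2$. Hence, for every $j\ge0$,
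\begin{equation}\label{eq:count}
\binom{\ell}{\le j}\le e^{pj}(1+e^{-p})^\ell\le e^{pj+m/p^2}.
\end{equation}

Let $P_A,P_B$ be positive probability distributions on finite sets. Let $\pi(a,b\mid x)\ge0$ satisfy
\begin{equation}\label{eq:adm}
\sum_b\pi(a,b\mid x)\le P_A(a),\qquad\sum_a\pi(a,b\mid x)\le P_B(b),\qquad\E\,\pi(a,b\mid X)\le P_A(a)P_B(b).
\end{equation}
Write $|\cdot|$ for the norms of $L^2(P_A)$ and $L^2(P_B)$. Define $\Pi(x):L^2(P_B)\to L^2(P_A)$ by
\[
\langle u,\Pi(x)v\rangle=\sum_{a,b}\pi(a,b\mid x)u(a)v(b),
\]
and set
\[
\Phi(\zeta)=\E\Big[\Pi(X)\prod_{l}(1+\zeta_l\eta_l)\Big]=\sum_{S\subset[\ell]}\zeta^S\Pi_S,\qquad\Pi_S=\E[\eta^S\Pi(X)].
\]
By the first two conditions in \eqref{eq:adm}, $\Pi(x)$ and $\Pi(x)^*$ preserve nonnegativity and are contractions in $L^1$ and $L^\infty$, hence in $L^2$. The same holds for $\Phi(\zeta)$ when $\zeta\in[-1,1]^\ell$, because the product is then a probability density. By the third condition, the kernel of $\E[f(X)\Pi(X)]$ with respect to $P_A\times P_B$ is bounded by $\max|f|$. In particular,
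\begin{equation}\label{eq:kernel}
\|\E[f(X)\Pi(X)]\|_2\le\max|f|,\qquad\max_a|(\Phi(0)v)(a)|\le\|v\|_{L^1(P_B)}.
\end{equation}
Call a random vector $\zeta\in[-1,1]^\ell$ \emph{centered} if its coordinates are independent with mean zero.

\medskip\noindent\emph{Step 2: A bound on a disc and a low-rank approximation.}

\begin{lemma}\label{lem:trace}
Let $F_0,F_1,F_2$ be complex matrices of the same shape. Let $\zeta\in[-s,s]$ be a random scalar of mean zero, and let $r^2\ge2ps^2$. Then
\[
\E\|F_0+\zeta F_1\|_p^p\le\left\|\begin{pmatrix}F_0&rF_1\\ rF_1&F_2\end{pmatrix}\right\|_p^p.
\]
The same bound holds with $e^{i\phi}\zeta$ in place of $\zeta$, for any fixed real $\phi$.
\end{lemma}
\begin{IEEEproof}
Multiplying the second block row and the second block column by $e^{i\phi}$ preserves the right side, so we may take $\phi=0$. Replacing each $F_i$ by its Hermitian dilation doubles both sides, so we may take the $F_i$ Hermitian. By convexity we may take $\zeta$ uniform on $\{\pm s\}$. Put $V=F_0+\zeta F_1$ and $V_\pm=F_0\pm sF_1$.

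Since $p$ is even, $\tr((F_0-V)^2V^{p-2})\ge0$. That is,
\[
\tr(F_0V^{p-1})\le\tfrac12\tr(F_0^2V^{p-2})+\tfrac12\tr V^p.
\]
Convexity of $x^{p-2}$ gives $(x-y)(x^{p-1}-y^{p-1})\le\frac{p-1}2(x-y)^2(x^{p-2}+y^{p-2})$ for real $x,y$. Sum this over eigenvalues $x$ of $V_+$ and $y$ of $V_-$, weighted by the squared overlaps of the eigenvectors. The result is
\[
\E\tr(\zeta F_1V^{p-1})=\tfrac14\tr\big((V_+-V_-)(V_+^{p-1}-V_-^{p-1})\big)\le(p-1)s^2\,\E\tr(F_1^2V^{p-2}).
\]
Adding the two estimates and using H\"older's inequality,
\[
\E\tr V^p\le\E\tr\big((F_0^2+r^2F_1^2)V^{p-2}\big)\le\|F_0^2+r^2F_1^2\|_{p/2}\,(\E\tr V^p)^{1-2/p}.
\]
So $\E\tr V^p\le\|(F_0\ \ rF_1)\|_p^p$. A block row has norm at most that of the whole matrix.
\end{IEEEproof}

\begin{lemma}\label{lem:disc}
For centered $\zeta$ and complex $z$ with $|z|\le2$, we have $(\E\|\Phi(z\zeta)\|^2)^{1/2}\le e^{m/p^3}$.
\end{lemma}
\begin{IEEEproof}
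Put $\xi_l=\eta_l/\rho$ and $r=1/e$. For any matrix function $F$ of $X_l$, Lemma \ref{lem:trace} with $s=2\rho$ gives
\[
\E_{\zeta_l}\big\|\E_{X_l}[(1+z\zeta_l\eta_l)F]\big\|_p^p\le
\left\|\E_{X_l}\left[\begin{pmatrix}1&r\xi_l\\ r\xi_l&r^2\xi_l^2\end{pmatrix}\otimes F\right]\right\|_p^p.
\]
Apply this for $l=1,\dots,\ell$ in turn, conditioning each time on $\zeta_{l+1},\dots,\zeta_\ell$. We obtain $\E\|\Phi(z\zeta)\|_p^p\le\|\mathbf{JGJ}\|_p^p$. Here $\mathbf G$ has blocks $\E[\xi^S\xi^T\Pi(X)]$ for $S,T\subset[\ell]$, and $\mathbf J$ multiplies block $S$ by $e^{-|S|}$.

The functions $\xi^S$ form an orthonormal basis, in which $\mathbf G$ represents pointwise multiplication by $\Pi(x)$. Hence $\|\mathbf G\|\le1$. Apply the three-lines theorem for Schatten norms \cite[Chapter 2]{Simon} to $\mathbf J^{py/2}\mathbf G\mathbf J^{py/2}$ on the strip $0\le\operatorname{Re}y\le1$, at the point $y=2/p$. With \eqref{eq:kernel}, it gives
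\[
\|\mathbf{JGJ}\|_p^p\le\|\mathbf G\|^{p-2}\,\|\mathbf J^{p/2}\mathbf G\mathbf J^{p/2}\|_2^2\le\sum_{S,T}(e^{-p}\rho^{-2})^{|S|+|T|}\le(1+\kappa e^{-p})^{2\ell}\le e^{m/p^2}.
\]
Taking $p$th roots proves the lemma.
\end{IEEEproof}

Put $t=\lceil10m\rceil$ and $d=e^{40pm}$. By \eqref{eq:count}, $\binom{\ell}{\le t}\le e^{12pm}\le d$.

\begin{lemma}\label{lem:rank}
There is a polynomial $\Psi(\zeta)=\sum_{|S|\le t}\zeta^S\Psi_S$ with real coefficients and the following properties. Each $\|\Psi_S\|\le1$. The ranges of all the $\Psi_S$ together span a space of dimension at most $d$, and so do the ranges of all the $\Psi_S^*$. For every centered $\zeta$,
\begin{equation}\label{eq:approx}
(\E\|\Phi(\zeta)-\Psi(\zeta)\|^2)^{1/2}\le2e^{-6m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Cauchy's formula on $|z|=2$ and Lemma \ref{lem:disc}, the homogeneous part of $\Phi(\zeta)$ of degree $k$ has root-mean-square norm at most $2^{-k}e^{m/p^3}$. The parts of degree above $t$ therefore contribute at most $2^{-t}e^{m/p^3}\le e^{-6m}$.

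For $|S|\le t$, obtain $\Psi_S$ from $\Pi_S$ by deleting the singular values below $\lambda=e^{-6m-12pm}$. This adds an error of at most $\binom{\ell}{\le t}\lambda\le e^{-6m}$. By \eqref{eq:kernel}, $\|\Pi_S\|_2\le1$, so $\Psi_S$ has norm at most $1$ and rank at most $\lambda^{-2}$. The ranks sum to at most $e^{36pm+12m}\le d$.
\end{IEEEproof}

\medskip\noindent\emph{Step 3: Splitting a bilinear form.}
We will test $\Psi$ at a random sign vector against vectors that depend arbitrarily on those signs. The next lemma divides the action of one sign between the two test vectors.

\begin{lemma}\label{lem:sign}
On a finite-dimensional real Hilbert space, let $\sigma$ be positive definite, let $\eps=\eps^*$ satisfy $\eps^2=I$, and put $\tau=\sigma+\eps\sigma\eps$. There is an operator $\Gamma$ with
\[
\Gamma+\Gamma^*=\eps,\qquad\tfrac\alpha2\Gamma^*\sigma^\alpha\Gamma\preceq\tau^\alpha-\sigma^\alpha,\qquad\tfrac\alpha2\Gamma^*\sigma^{-\alpha}\Gamma\preceq\sigma^{-\alpha}-\tau^{-\alpha}.
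\]
It depends continuously on $\sigma$, and it commutes with every operator that commutes with both $\sigma$ and $\eps$.
\end{lemma}
\begin{IEEEproof}
For $s>0$ put $Z_s=s(s+\sigma)^{-1}$ and $\bar Z_s=I-Z_s$. Define
\[
\Gamma=\int_0^\infty\bar Z_sZ_s\,\eps\,Z_s\,\frac{ds}s.
\]
Continuity and the commutation property follow from this formula. Since $s\,dZ_s/ds=\bar Z_sZ_s$, we have $\Gamma+\Gamma^*=[Z_s\eps Z_s]_{s=0}^{\infty}=\eps$.

Put $V=\eps\sigma^{1/2}$, so that $\tau=\sigma+VV^*$ and $V^*(s+\sigma)^{-1}V\preceq\sigma/s$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
(s+\sigma)^{-1}-(s+\tau)^{-1}=s^{-2}Z_sV\big(I+V^*(s+\sigma)^{-1}V\big)^{-1}V^*Z_s\succeq s^{-1}Z_s\eps\bar Z_s\eps Z_s.
\end{equation}
For $\beta=\pm\alpha$, write
\[
\sigma^{\beta/2}\Gamma=\int_0^\infty\big[(\sigma/s)^{\beta/2}\bar Z_s^{1/2}Z_s\big]\big[s^{\beta/2}\bar Z_s^{1/2}\eps Z_s\big]\frac{ds}s.
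\]
The square of the first bracket integrates to the identity times
\[
\int_0^\infty\frac{x^{1-\beta}}{(1+x)^3}\,dx=\frac{(1-\beta)\pi\beta}{2\sin\pi\beta}\le1.
\]
The Cauchy--Schwarz inequality and \eqref{eq:wood} now give
\[
\Gamma^*\sigma^\beta\Gamma\preceq\int_0^\infty s^\beta\big[(s+\sigma)^{-1}-(s+\tau)^{-1}\big]ds=\frac{\pi}{\sin\pi\beta}\,(\tau^\beta-\sigma^\beta).
\]
Finally, $(\sin\pi\alpha)/\pi\ge\alpha/2$.
\end{IEEEproof}

From now on, $\eps$ and $\eps'$ are independent and uniform on $\{\pm1\}^\ell$. For a vector-valued function $f$ of $(\eps,\eps')$ and a weight $\omega(\eps)>0$, write
\[
\av f^2=\E|f|^2,\qquad\|f\|_\omega^2=\E\big[\omega(\eps)^\alpha|f|^2\big].
\]

\begin{lemma}\label{lem:split}
Let $u_\eps\in L^2(P_A)$ and $v_\eps\in L^2(P_B)$ be real vectors depending on $\eps$. Let $z$ be real with $|z|\le p^{-3}$, and let $j\ge0$. There is a weight $\omega>0$ with $\E\omega=2$ such that
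\[
|\E\langle u,\Psi(z\eps)v\rangle|\le(2d^2)^\alpha\,\|(u,v)\|_\omega\left[e^{-j}\,\|\Psi(z\eps+\eps'/p)^*u\|_\omega+\binom{\ell}{\le j}^{1/2}\|\Psi(\eps'/p)v\|_\omega\right].
\]
\end{lemma}
\begin{IEEEproof}
Project $u$ and $v$ onto the two spaces in Lemma \ref{lem:rank}. This does not increase $\|(u,v)\|_\omega$ and changes no other term. So we may assume that $\psi=(u,v)$ has at most $2d$ scalar components $\psi_i$ in an orthonormal basis. We may also assume $\psi\ne0$.

Let $\mathcal H$ be the space of real functions of $\eps$, with inner product $\E[fg]$. Operators on $\mathcal H$ act componentwise on vector-valued functions, so they commute with the constant matrices $\Psi_S$. We regard $\eps_l$ as a multiplication operator on $\mathcal H$.

\emph{(a) Operators attached to $\sigma$.} Given a positive definite $\sigma$ on $\mathcal H$, put $\sigma_0=\sigma$ and $\sigma_l=\sigma_{l-1}+\eps_l\sigma_{l-1}\eps_l$. Then $\sigma_l$ commutes with $\eps_1,\dots,\eps_l$. Hence $\sigma_\ell$ is multiplication by a function $\omega>0$. Since $\tr\sigma_\ell=2^\ell\tr\sigma$, we have $\E\omega=\tr\sigma$.

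Let $\Gamma_l$ be given by Lemma \ref{lem:sign} for $(\sigma_{l-1},\eps_l)$. It commutes with $\eps_1,\dots,\eps_{l-1}$. The lemma implies $\sigma_l^{-\alpha}\preceq\sigma_{l-1}^{-\alpha}$, and therefore
\[
\sigma_{l-1}^\alpha+\tfrac\alpha2\Gamma_l^*\sigma_{l-1}^\alpha\Gamma_l\preceq\sigma_l^\alpha,\qquad
\sigma_l^{-\alpha}+\tfrac\alpha2\Gamma_l^*\sigma_l^{-\alpha}\Gamma_l\preceq\sigma_{l-1}^{-\alpha}.
\]
Let $\Gamma_S$ be the product of the $\Gamma_l$, $l\in S$, with indices increasing from left to right. Let $\bar\Gamma_S$ be the product in the opposite order. Iterating the first inequality upwards in $l$, and the second downwards, gives
\begin{equation}\label{eq:lyap}
\sum_S(\tfrac\alpha2)^{|S|}\,\Gamma_S^*\sigma^\alpha\Gamma_S\preceq\omega^\alpha,\qquad
\sum_S(\tfrac\alpha2)^{|S|}\,\bar\Gamma_S^*\omega^{-\alpha}\bar\Gamma_S\preceq\sigma^{-\alpha}.
\end{equation}

\emph{(b) Choice of $\sigma$.} For a positive semidefinite $\varrho$ of trace one, take $\sigma=\varrho+2^{-\ell}I$ and form
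\[
\Omega=\sum_{|T|\le t}(\tfrac\alpha2)^{|T|}\sum_i(\Gamma_T\psi_i)(\Gamma_T\psi_i)^*.
\]
This operator is nonzero, has rank at most $2d^2$, and is continuous in $\varrho$. By Brouwer's theorem we can choose $\varrho$ with $\varrho=\Omega/\tr\Omega$. Note that $\E\omega=\tr\sigma=2$.

The nonzero eigenvalues $q_i$ of $\varrho$ satisfy $\sum q_i^{1-\alpha}\le(2d^2)^\alpha$ and $\sum q_i^{1+\alpha}\ge(2d^2)^{-\alpha}$. The corresponding eigenvalues of $\sigma$ are at least $q_i$. Together with the first part of \eqref{eq:lyap}, this yields
\begin{equation}\label{eq:Xi}
\Xi^2:=\sum_{|T|\le t}(\tfrac\alpha2)^{|T|}\av{\sigma^{-\alpha/2}\Gamma_T\psi}^2=\tr(\sigma^{-\alpha}\Omega)\le(2d^2)^{2\alpha}\tr(\sigma^\alpha\Omega)\le(2d^2)^{2\alpha}\|\psi\|_\omega^2.
\end{equation}

\emph{(c) An identity.} Let $\zeta_1,\dots,\zeta_\ell$ be commuting scalar indeterminates subject to $\zeta_l^2=0$. Put
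\[
\mathcal E=\prod_l(1+\zeta_l\eps_l),\qquad\mathcal B=(1+\zeta_1\Gamma_1)\cdots(1+\zeta_\ell\Gamma_\ell)=\sum_S\zeta^S\Gamma_S.
\]
Then $\mathcal B^{-1}=\sum_S(-\zeta)^S\bar\Gamma_S$. Also $\mathcal B^*\mathcal B=\mathcal E$. Indeed, the two innermost factors multiply to $1+\zeta_1\eps_1$, which commutes with all remaining factors, and we can continue with $l=2,\dots,\ell$. Split $\mathcal B=\mathcal B_\le+\mathcal B_>$ into its terms of degree at most $j$ and above $j$. Then
\[
\mathcal E=\mathcal B^*\mathcal B_\le+\mathcal E\,\mathcal B^{-1}\mathcal B_>.
\]
Apply the linear map that sends $\zeta^RV$, for an operator $V$ on $\mathcal H$, to $z^{|R|}\E\langle u,\Psi_RVv\rangle$. Here $\Psi_R=0$ for $|R|>t$. We get $\E\langle u,\Psi(z\eps)v\rangle=\Lambda_\le+\Lambda_>$, where
\begin{align*}
\Lambda_\le&=\sum_{S,T:\,|S|\le j}z^{|S\cup T|}\,\E\langle\Gamma_S^*\Gamma_Tu,\ \Psi_{S\cup T}v\rangle,\\
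\Lambda_>&=\sum_{S,T:\,|T|>j}(-1)^{|S|}z^{|S\cup T|}\,\E\langle(\partial_{S\cup T}\Psi)(z\eps)^*u,\ \bar\Gamma_S\Gamma_Tv\rangle.
\end{align*}
Both sums run over disjoint $S,T$ with $|S\cup T|\le t$, and $\partial_R=\prod_{l\in R}\partial/\partial\zeta_l$.

\emph{(d) Estimates.} The second part of \eqref{eq:lyap} gives
\begin{equation}\label{eq:hi}
\sum_{S,\ |T|\le t}(\tfrac\alpha2)^{|S|+|T|}\av{\omega^{-\alpha/2}\bar\Gamma_S\Gamma_Tv}^2\le\Xi^2.
\end{equation}
The first part gives $(\tfrac\alpha2)^{|S|}\|\sigma^{\alpha/2}\Gamma_S\omega^{-\alpha/2}\|^2\le1$ for each $S$. Passing to the adjoint,
\begin{equation}\label{eq:lo}
\sum_{|S|\le j,\ |T|\le t}(\tfrac\alpha2)^{|S|+|T|}\av{\omega^{-\alpha/2}\Gamma_S^*\Gamma_Tu}^2\le\binom{\ell}{\le j}\Xi^2.
\end{equation}
A set $R$ has $2^{|R|}$ splittings into $S$ and $T$, and $2z^2/(\alpha/2)\le4p^{-3}\le(ep)^{-2}$. So Cauchy--Schwarz with \eqref{eq:hi} and \eqref{eq:lo} yields
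\begin{align*}
|\Lambda_>|^2&\le\Xi^2e^{-2j}\sum_Rp^{-2|R|}\|(\partial_R\Psi)(z\eps)^*u\|_\omega^2=\Xi^2e^{-2j}\|\Psi(z\eps+\eps'/p)^*u\|_\omega^2,\\
|\Lambda_\le|^2&\le\Xi^2\binom{\ell}{\le j}\sum_Rp^{-2|R|}\|\Psi_Rv\|_\omega^2=\Xi^2\binom{\ell}{\le j}\|\Psi(\eps'/p)v\|_\omega^2.
\end{align*}
The equalities are Parseval's identity in $\eps'$. Now use \eqref{eq:Xi}.
\end{IEEEproof}

\medskip\noindent\emph{Step 4: Small sets at small correlation.}
Let $F_\eps$ be any sets with $P_A(F_\eps)\le e^{-2m}$, and put $u_\eps=e^m1_{F_\eps}$. Thus $|u_\eps|\le1$ and $\|u_\eps\|_{L^1}\le e^{-m}$.

\begin{lemma}\label{lem:small}
For real $z$ with $|z|\le p^{-3}$, we have $\av{\Phi(z\eps)^*u}\le e^{-m/4}$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\Lambda=\av{\Phi(z\eps)^*u}>e^{-m/4}$, and put $v=\Phi(z\eps)^*u/\Lambda$. Then $\av v=1$ and $\Lambda=\E\langle u,\Phi(z\eps)v\rangle$. The contraction properties in Step 1 give
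\begin{equation}\label{eq:v}
0\le v_\eps(b)\le e^{5m/4},\qquad|v_\eps|\le e^{m/4},\qquad\|v_\eps\|_{L^1}\le e^{-3m/4}.
\end{equation}

We use Bonami's inequality \cite{Bonami}: on the uniform cube, $\|T_\nu h\|_{L^2}\le\|h\|_{L^{1+\nu^2}}$ for $0\le\nu\le1$, where $T_\nu$ multiplies the degree-$k$ part by $\nu^k$. Let $g$ be multilinear with $0\le g\le g_0$ on $[-1,1]^\ell$, and fix $\zeta\in[-\frac12,\frac12]^\ell$. Take $h(\eps')=g(\zeta+\eps'/2)$, whose mean is $g(\zeta)$, and $\nu=2/p$. This gives
\begin{equation}\label{eq:bonami}
\big(\E_{\eps'}\,g(\zeta+\eps'/p)^2\big)^{1/2}\le g(\zeta)^{1-\beta}g_0^\beta,\qquad\beta=\frac{\nu^2}{1+\nu^2}\le\frac4{p^2}.
\end{equation}
Apply \eqref{eq:bonami} to $g=(\Phi(\cdot)^*u_\eps)(b)$ at $\zeta=z\eps$, with $g_0=e^m$. Averaging the squares over $b$ and $\eps$ and using Jensen's inequality,
\begin{equation}\label{eq:row}
\av{\Phi(z\eps+\eps'/p)^*u}\le\Lambda^{1-\beta}e^{\beta m}\le e^{O(m/p^2)}\Lambda.
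\end{equation}
Apply it also to $g=(\Phi(\cdot)v_\eps)(a)$ at $\zeta=0$. By \eqref{eq:kernel} and \eqref{eq:v},
\begin{equation}\label{eq:col}
\av{\Phi(\eps'/p)v}\le e^{O(m/p^2)}e^{-3m/4}.
\end{equation}
The vectors $z\eps$, $z\eps+\eps'/p$ and $\eps'/p$ are centered. By \eqref{eq:approx}, both \eqref{eq:row} and \eqref{eq:col} remain true for $\Psi$, and $\E\langle u,\Psi(z\eps)v\rangle\ge\Lambda-2e^{-6m}$.

Now apply Lemma \ref{lem:split} with $j=m/(2p)$. Each of the three functions $f$ whose weighted norm appears there satisfies $|f|\le e^{O(pm)}$ pointwise. Since $\alpha=p^{-3}$ and $\E\omega=2$, H\"older's inequality gives
\[
\|f\|_\omega^2\le(\E[\omega|f|^2])^\alpha(\E|f|^2)^{1-\alpha}\le e^{O(m/p^2)}\av f^{2(1-\alpha)}.
\]
Our three bounds on $\av f$, namely $\sqrt2$, \eqref{eq:row} and \eqref{eq:col}, are all at least $e^{-m}$. So they also bound $\|f\|_\omega$, up to a factor $e^{O(m/p^2)}$. Moreover $(2d^2)^\alpha=e^{O(m/p^2)}$, and $\binom{\ell}{\le j}^{1/2}\le e^{m/4+m/p^2}$ by \eqref{eq:count}. Hence
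\[
\Lambda\le2e^{-6m}+e^{O(m/p^2)}\big(e^{-m/(2p)}\Lambda+e^{-m/2}\big).
\]
Dividing by $\Lambda>e^{-m/4}$ gives $1\le2e^{-5m}+e^{O(m/p^2)}(e^{-m/(2p)}+e^{-m/4})$. This is false when $p$ is large and $m\ge p^2$.
\end{IEEEproof}

\medskip\noindent\emph{Step 5: Small sets at full correlation.}

\begin{lemma}\label{lem:full}
Let $u$ be as in Step 4, and let $v_\eps$ be any real vectors with $|v_\eps|\le1$. Then $\E\langle u,\Phi(\eps)v\rangle\le e^{-2\vartheta m}$.
\end{lemma}
\begin{IEEEproof}
Consider the polynomial $f(z)=\E\langle u,\Phi(z\eps)v\rangle$. By Lemma \ref{lem:disc}, $|f|\le e^{m/p^3}$ on $|z|\le2$. By Lemma \ref{lem:small}, $|f|\le e^{-m/4}$ on the segment $[-p^{-3},p^{-3}]$.

Substitute $z=(q+q^{-1})/(2p^3)$. The circle $|q|=1$ maps onto the segment, and the circle $|q|=3p^3$ maps into the disc. The point $z=1$ comes from some $q\in(1,2p^3)$. Since $3p^3\le\kappa^3$, Hadamard's three-circles theorem gives
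\[
\ln|f(1)|\le-\frac m4\cdot\frac{\ln(3/2)}{3\ln\kappa}+\frac m{p^3}\le-\frac m{40\ln\kappa}=-2\vartheta m.
\]
\end{IEEEproof}

\medskip\noindent\emph{Step 6: From sets to information.}
Let $A,B,X,Y$ be as in the theorem. Write $I_A=I(A;Y)$, $I_B=I(B;Y)$, $I_0=I(A,B;Y\mid X)$ and $J=I(A;X)+I(B;X)+I(A;B)$. By symmetry assume $I_A\ge I_B$. If $I_A\le2Le^{-p/2}$, the left side of \eqref{eq:ineq} is at most $Le^{-\kappa/200}$ and we are done. Assume otherwise.

Pass to $n$ independent copies of $(A,B,X,Y)$, keeping the same letters for the variables, and put $\ell=nL$. For $\delta>0$ put
\[
m=n(I_A-\delta)/2,\qquad m'=n(I_B-\delta)/2.
\]
Then \eqref{eq:m} holds for small $\delta$ and large $n$. Write $\imath(a;x)=\ln\frac{P(a,x)}{P(a)P(x)}$, and similarly for other pairs. Let $\mathcal T$ be the set of $(a,b,x)$ for which $\imath(a;x)$, $\imath(b;x)$ and $\imath(a;b)$ are all at most $n(J+\delta)$. The kernel
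\[
\pi(a,b\mid x)=e^{-n(J+\delta)}P(a,b\mid x)\,1_{\mathcal T}(a,b,x)
\]
satisfies \eqref{eq:adm}, with $P_A,P_B$ the marginals of $A,B$. Put
\[
F_y=\{a:\imath(a;y)\ge2m\},\qquad F'_y=\{b:\imath(b;y)\ge2m'\}.
\]
Then $P_A(F_y)\le e^{-2m}$ and $P_B(F'_y)\le e^{-2m'}$. We estimate in two ways the quantity
\[
\Upsilon=\sum_{a,b,x,y}P(x,y)\,\pi(a,b\mid x)\,1_{F_y}(a)\,1_{F'_y}(b).
\]
By the law of large numbers, with probability tending to one we have $(A,B,X)\in\mathcal T$, $A\in F_Y$, $B\in F'_Y$ and $P(Y\mid X)\ge e^{-n(I_0+\delta)}P(Y\mid A,B,X)$. So for large $n$,
\begin{equation}\label{eq:lower}
\Upsilon\ge\tfrac12e^{-n(J+I_0+2\delta)}.
\end{equation}

For the upper bound, put $\zeta_l(y)=\kappa P(X_l=1\mid Y_l=y_l)-1$. Sparsity says that $\zeta(Y)$ is centered. Checking $x_l=0$ and $x_l=1$ shows that
\begin{equation}\label{eq:ratio}
P(x_l\mid y_l)/P(x_l)=1+\zeta_l(y)\eta_l(x).
\end{equation}
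Hence $\Upsilon=\E\langle1_{F_Y},\Phi(\zeta(Y))1_{F'_Y}\rangle$. Given $Y$, draw independent signs $\eps_l$ with means $\zeta_l(Y)$. Then $\eps$ is uniform, and $\Phi(\zeta(Y))=\E[\Phi(\eps)\mid Y]$ by multilinearity. Choosing a maximizing $y$ for each $\eps$ and applying Lemma \ref{lem:full},
\[
\Upsilon\le\E_\eps\max_y\langle1_{F_y},\Phi(\eps)1_{F'_y}\rangle\le e^{-m-m'-2\vartheta m}.
\]
Compare this with \eqref{eq:lower}, and let $n\to\infty$ and then $\delta\to0$. We obtain $\frac12(I_A+I_B)+\vartheta I_A\le I_0+J$, which implies \eqref{eq:ineq}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:dpir}}
We need one more inequality, an elementary form of hypercontractivity. As before, $\rho^2=1/(\kappa-1)$.

\begin{lemma}\label{lem:hyper}
For $X,Y,A$ as in Theorem \ref{thm:ineq}, $\ \frac12I(A;X)+(1-\rho^2)I(A;Y)\le I(A;X,Y)$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the law of one $\kappa$-sparse pair $(x,y)$, and let $\nu\ll P$. Write $\mathsf D_{xy}$ for the relative entropy $\mathsf D(\nu\|P)$, and $\mathsf D_x,\mathsf D_y$ for those of the marginals. Let $\nu'$ be the law of $x$ obtained by passing $\nu_y$ through $P_{x|y}$. Data processing gives $\mathsf D(\nu_x\|\nu')\le\mathsf D_{xy}-\mathsf D_y$. The variational formula for relative entropy gives
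\[
\mathsf D_x=\mathsf D(\nu_x\|\nu')+\E_{\nu_x}\ln\frac{\nu'}{P_x}\le2\mathsf D(\nu_x\|\nu')+\ln\E_{\nu'}\frac{\nu'}{P_x}.
\]
By \eqref{eq:ratio}, $\E_{\nu'}[\nu'/P_x]=1+\rho^2(\E_\nu\zeta)^2$. By Pinsker's inequality, $(\E_\nu\zeta)^2\le2\mathsf D_y$. Therefore $\frac12\mathsf D_x+(1-\rho^2)\mathsf D_y\le\mathsf D_{xy}$.

Apply this to the law of $(X_l,Y_l)$ given $U_l=(A,X_{[l-1]},Y_{[l-1]})$, average, and sum over $l$. The lemma follows because $I(A;X,Y)=\sum_lI(U_l;X_l,Y_l)$, while $I(A;X)\le\sum_lI(U_l;X_l)$ and $I(A;Y)\le\sum_lI(U_l;Y_l)$.
\end{IEEEproof}

Fix a scheme. All information quantities below are conditioned on the full tuple of queries. The queries are independent of the messages, so Theorem \ref{thm:ineq} and Lemma \ref{lem:hyper} apply to each realization of the queries and can then be averaged. Define
\[
\bar H=\frac1N\sum_nH(A_n),\qquad x_i=\frac1N\sum_nI(A_n;W_i),\qquad g_s=\frac1N\sum_nI(A_n;W_{[s]}).
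\]
The $n$th term in each sum depends on the queries only through $Q_n$. By \eqref{eq:private}, these quantities do not depend on the demand. Let $\phi=o(L)$ bound the left side of \eqref{eq:correct} for all demands, and put $G=LH(w)-\phi-(N-1)\bar H$. Then
\begin{equation}\label{eq:DG}
D\ge N\bar H=\frac N{N-1}\big(LH(w)-\phi-G\big).
\end{equation}
It remains to bound $G$. If $G\le Le^{-\kappa/200}$, then $G\le LH(w)\,\kappa e^{-\kappa/200}$, since $H(w)\ge1/\kappa$. Assume from now on that $G>Le^{-\kappa/200}$.

Consider the answers to demand $i$. For $n\ne n'$,
\[
N\bar H\ge I(A_n;A_{n'})+H(A_{[N]})\ge I(A_n;A_{n'})+LH(w)-\phi+H(A_n\mid W_i)+H(A_{n'}\mid A_n,W_i).
\]
Averaging over ordered pairs gives
\begin{equation}\label{eq:slack}
\frac1{N(N-1)}\sum_{n\ne n'}\big[I(A_n;A_{n'})+H(A_{n'}\mid A_n,W_i)\big]\le x_i-G.
\end{equation}
In particular, $g_1=x_1\ge G$.

For $1\le s<k$, take the demand $s+1$ and apply Theorem \ref{thm:ineq} with $X=W_{s+1}$, $Y=W_{[s]}$, $A=A_n$ and $B=A_{n'}$. Use
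\[
I(A,B;Y\mid X)+I(A;X)\le I(A;X,Y)+H(B\mid A,X),
\]
average over $n\ne n'$, and apply \eqref{eq:slack}. This gives
\[
(1+\vartheta)g_s\le g_{s+1}+2x_{s+1}-G+Le^{-\kappa/200}\le g_{s+1}+2x_{s+1}.
\]
By Lemma \ref{lem:hyper}, $2x_{s+1}\le4g_{s+1}-4(1-\rho^2)g_s$. Hence, for large $\kappa$,
\[
g_{s+1}\ge\Big(1+\frac{\vartheta-4\rho^2}5\Big)g_s\ge e^{\vartheta/6}g_s.
\]
Since $G>0$, we have $g_k\le\bar H\le LH(w)$. Therefore $G\le g_1\le LH(w)e^{-(k-1)\vartheta/6}$. In either case, substituting in \eqref{eq:DG} and letting $L\to\infty$ proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
We may assume $M\le K/2$, so that $\kappa=K/M$. Choose $k=\lfloor\kappa/2\rfloor+1$ pairwise disjoint search sets. For $s<k$, the probability $P(w_{s+1}=1\mid w_{[s]})$ is either $0$ or $1/(\kappa-s)\le2/\kappa$. So Theorem \ref{thm:dpir} applies. For large $\kappa$, the maximum in that theorem is at most
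\[
\delta=\exp\Big(-\frac{\kappa-2}{960\ln\kappa}\Big)\le\frac12\exp\Big(-\frac\kappa{1000\ln\kappa}\Big).
\]
Thus $\CPS\le(1-1/N)/(1-\delta)\le1-1/N+2\delta$, which is the upper bound.

For the lower bound, let $V_i\in\mathbb F_2^L$ mark the records equal to $i$. The message for the set $S$ is $\sum_{i\in S}V_i$. As in \cite{KM}, choose a binary linear map $h$, with outputs of $LH(w)+o(L)$ nats, from which an i.i.d.\ Bernoulli$(M/K)$ string can be recovered with vanishing error probability. The user sends every server the same independent uniform vectors $Z_1,\dots,Z_K$. The $K$ datasets $h(V_i)+Z_i$ are then independent and uniform.

By \cite[Theorem 1]{SJPC}, any linear combination of $K$ such datasets can be retrieved privately at rate $(1-1/N)/(1-N^{-K})$. The user retrieves the sum over $i\in S$, removes the $Z_i$, and decodes. This rate is at least $1-1/N+N^{-K}/2$. \hfill$\blacksquare$

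\subsection{Proof of Proposition \ref{prop:chain}}
Fix the best ordering. For each $s<\mu$ we have $1/\overline C\le\frac N{N-1}-N^{-s}I(w_{s+1};w_{[s]})/H(w)$. Since $N/(N-1)\le2$,
\[
\overline C\ge1-\frac1N+\frac{I(w_{s+1};w_{[s]})}{4N^sH(w)}.
\]
There are $\mu\ge K$ messages, and a space of $K$ points supports at most $\log_2K$ independent nonconstant bits. So $w_{s+1}$ depends on $w_{[s]}$ for some $s\le\log_2K$. Their joint probabilities and the products of their marginals are multiples of $K^{-2}$. The two laws are thus at total variation distance at least $K^{-2}$, and Pinsker's inequality gives $I(w_{s+1};w_{[s]})\ge2K^{-4}$. As $H(w)\le1$, the first claim follows.

For $M=1$ take $s=1$. The event $w_1=w_2=1$ is impossible, but it has probability $K^{-2}$ under the product law. So $I(w_2;w_1)\ge-\ln(1-K^{-2})\ge K^{-2}$. Also $H(w)\le\ln(eK)/K$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:dense}}
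The user draws a uniform $f:[K]\to\mathbb F_2$, and sends $f$ to one server and $f+1_S$ to the other, as in \cite{Chor}. Each query is uniform. Each server applies its function to all records and compresses the result. The sum of the two decompressed strings is the desired message.

The fraction $q$ of ones of a uniform function has mean $1/2$ and variance $1/(4K)$. A Bernoulli$(q)$ bit has entropy at most $\ln2-2(q-\frac12)^2$. So $D/L\le2\ln2-1/K+o(1)$, while $H(w)=\ln2$. The resulting rate is at least $\frac12+\frac1{4K}$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:arcs}}
The user first retrieves low-rate descriptions of the records and then uses them as side information. Place the alphabet at the points $2i/K$ of the circle $\mathbb R/2\mathbb Z$, and identify a search set by its midpoint $t$.

Put $k=3\arctan(1/\sqrt2)<1.85$. Let $g$ be the even function with $g(t+1)=-g(t)$ and
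\[
g(t)=\cos(2kt)\ \text{ on }[0,\tfrac16],\qquad g(t)=\sqrt2\sin\big(k(\tfrac12-t)\big)\ \text{ on }[\tfrac16,\tfrac12].
\]
The choice of $k$ makes $g$ continuously differentiable. Let $\chi=4$ on $[-\frac16,\frac16)+\mathbb Z$ and $\chi=1$ elsewhere. Then $g''=-k^2\chi g$ almost everywhere. The function $f(x)=\frac12g'(x-\frac12)$ satisfies $f(x+1)=-f(x)$ and
\begin{equation}\label{eq:fg}
\int_{t-1/2}^{t+1/2}f=g(t),\qquad\int_0^1f^2=\frac{k^2}4\int_0^1\chi g^2,
\end{equation}
where the second identity follows by integration by parts.

Fix a small $\delta>0$. Divide the records into $24K$ blocks of length $n$. Assign eight blocks to each pair $(c,i)$, where $c$ is one of the $K$ alphabet points and $i\in\{0,1,2\}$. For these blocks, consider the test channel from a record $x$ to $Z\in\{\pm1\}$ given by
\[
\E[Z\mid x]=\delta f(x-c-i/3).
\]
Let $r$ be the largest value of $I(x;Z)$ among these channels. By the covering lemma, each block has a description of $nr+o(n)$ nats that names a sequence $Z^n$ jointly typical with it, with probability tending to one. Both servers compute the same descriptions.

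For each $c$, regard the three groups of eight descriptions as three messages of eight symbols. The user runs the two-server, three-message scheme of \cite{SJ}, requesting the unique $i$ with $\chi(t-c-i/3)=4$. That scheme is private and error-free for arbitrary message contents. It downloads $14$ symbols, and it reveals all eight desired symbols and two symbols of each other message. So the user obtains $2\chi(t-c-i/3)$ descriptions from group $(c,i)$.

Let $I_{c,i}$ be the mutual information between $Z$ and the desired bit in group $(c,i)$. Put $\Sigma=\sum_{c,i}2\chi(t-c-i/3)I_{c,i}$. By rotation invariance, $\Sigma$ does not depend on the search set. With probability tending to one, conditional typicality confines the desired message to a list of size $\exp(LH(w)-n\Sigma+o(n))$.

A random hash of $LH(w)-n\Sigma+o(n)$ nats, specified in the queries, identifies the message within this list. The user retrieves the hash privately at rate $1/2$. To do so, the user asks one server for the sum of the hashes of a uniformly random subset of the messages, and the other for the same sum with the desired message toggled. In total,
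\[
D=2LH(w)-n(2\Sigma-14Kr)+o(n).
\]

Let $\varphi(y)=y^2/2+O(y^4)$ be the relative entropy of a sign of mean $y$ from a uniform sign. As $K\to\infty$ the sums become integrals, and \eqref{eq:fg} gives
\[
\frac{2\Sigma-14Kr}K\longrightarrow12\int_0^1\chi\,\varphi(\delta g)-14\int_0^1\varphi(\delta f)=\frac{\delta^2}2\Big(12-\frac72k^2\Big)\int_0^1\chi g^2+O(\delta^4).
\]
Since $\frac72(1.85)^2<12$, this limit is positive for a small fixed $\delta$. As $L=24Kn$, the download per record is below $2H(w)$ by a positive constant for all large $K$. \hfill$\blacksquare$

\section{Conclusion}
For a fixed number of servers, the capacity of exact private search is $1-1/N+\exp(-K^{1-o(1)})$. The messages share a polynomially small amount of information per record, but no scheme can turn it into a polynomial gain in rate. We have not determined whether the gap is $e^{-\Theta(K)}$. The factor $\ln K$ that separates our exponents enters only through the interpolation in Lemma \ref{lem:full}. Our converse does not cover search sets with $K/\min\{M,K-M\}<\kappa_0$. For cyclic intervals, the value of the asymptotic capacity remains unknown, as does whether it exceeds $1-1/N$ when $N\ge3$.

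\begin{thebibliography}{99}
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~2122--2126, arXiv:1801.05768.
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{SJPC} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3880--3897, 2019.
\bibitem{CWJ2} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' \emph{IEEE Trans. Inf. Theory}, 2020, doi:10.1109/TIT.2020.2977082.
\bibitem{Obead} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' arXiv:2307.01772.
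\bibitem{Daehli} K.~M. D{\ae}hli, S.~A. Obead, H.-Y. Lin, and E.~Rosnes, ``Improved capacity outer bound for private quadratic monomial computation,'' arXiv:2401.06125.
\bibitem{MR} R.~Matveev and A.~Romashchenko, ``Spectral conditions for the Ingleton inequality,'' arXiv:2602.16536.
\bibitem{HP} U.~Haagerup and G.~Pisier, ``Bounded linear operators between $C^*$-algebras,'' \emph{Duke Math. J.}, vol.~71, pp.~889--925, 1993.
\bibitem{BLNV} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel, ``Matrix chaos inequalities and chaos of combinatorial type,'' arXiv:2412.18468.
\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, ``Matrix concentration inequalities via the method of exchangeable pairs,'' \emph{Ann. Probab.}, vol.~42, pp.~906--945, 2014.
\bibitem{LPP} F.~Lust-Piquard and G.~Pisier, ``Non commutative Khintchine and Paley inequalities,'' \emph{Ark. Mat.}, vol.~29, pp.~241--260, 1991.
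\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd~ed. American Mathematical Society, 2005.
\bibitem{Bonami} A.~Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier}, vol.~20, no.~2, pp.~335--402, 1970.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.
\end{thebibliography}

\end{document}
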